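# Compiling Arbitrary Finite-Horizon Policies into GP-UCB

Claude

*Autonomous unpublished manuscript*

## Abstract

In LLM-compiled Bayesian optimisation (BO), a language model translates task context into a Gaussian process (GP), and a fixed engine makes every subsequent decision. Existing expressivity guarantees for a single compiled GP assume that the true belief is itself a GP. We ask instead which *policies* can be compiled, taking the engine to be GP-UCB with fixed hyperparameters.

On a continuous cube with Gaussian noise, a finite set of pseudo-observations can make GP-UCB approximate any finite-horizon policy arbitrarily well. This holds with a zero prior mean and any given squared-exponential, rational quadratic or differentiable Matérn kernel. One compilation is therefore arbitrarily close to Bayes-optimal for every integrable belief over continuous objectives, Gaussian or not. The pseudo-data may be very large, but a purpose-built kernel imitates any policy on rounded, bounded responses with inverse-polynomial acquisition accuracy.

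For noiseless, finitely valued objectives on the Boolean cube, one GP can execute any policy given by a circuit, with polynomial overhead and high probability. On $N$ designs with values in $\{0,\dots,q\}$, we find a sharp limit. For horizons $T$ up to a small power of $N$, matching the best value found by an arbitrary policy takes about $T/(2\log_q N)$ compilations in the worst case, and the constant $2$ is tight.

## 1 Introduction

Bayesian optimisation usually combines a GP surrogate with a myopic acquisition function, such as the upper confidence bound (UCB) of Srinivas et al. (2010). Yu et al. (2026) study what happens when a large language model (LLM) writes the surrogate. Their harness compiles task context into a prior mean, a kernel and pseudo-observations, and passes these artefacts to a standard engine. The artefacts are reused across rounds, which makes this much cheaper than consulting an LLM at every decision.

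The saving appears to have a structural price. Context may describe a strongly non-Gaussian objective, or a procedure such as "run this diagnostic, then search the region it indicates". A GP has a posterior mean that is affine in the responses and a posterior variance that ignores them, and UCB does not plan ahead. The expressivity theorem of Yu et al. covers a single deployed GP only when the true belief is already a GP. It leaves open how much is lost by compiling at all.

We address this question at the level of decisions. Our contributions are threefold.

1. **Universality on continuous spaces.** With a standard smooth kernel, zero mean and Gaussian noise, pseudo-data alone can make GP-UCB approximate any finite-horizon policy, including a Bayes-optimal one (Theorem 5.1 and Corollary 5.2).
2. **Efficient compilation.** With purpose-built kernels, inverse-polynomial acquisition accuracy suffices. This holds on continuous spaces with rounded, bounded responses (Theorem 5.3). It also holds for circuit policies on the Boolean cube, with noiseless, finitely valued objectives and polynomially many extra evaluations (Theorem 5.4).
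3. **A sharp limit on finite spaces.** For noiseless objectives with values in $\{0,\dots,q\}$, one compilation is worth about $2\log_q N$ decisions of an arbitrary policy (Theorem 5.5).

These are results on expressivity. The GPs we construct act as programs and are not calibrated beliefs, and we do not claim that an LLM would find them.

## 2 Related work

Many methods leave the standard GP loop to gain flexibility. Examples include multi-step lookahead (Jiang et al., 2020), neural surrogates (Müller et al., 2023) and LLMs inside the loop (Liu et al., 2024). Guarantees for myopic rules have mostly been studied with the prior fixed to the true belief (Frazier et al., 2009). Optimism can be far from optimal for a given model (Lattimore and Szepesvári, 2017; Xu, 2026). Here the engine is fixed and the model is chosen, as in LLM-compiled BO.

The closest result we know is that of Leike and Hutter (2015, Corollary 9). They show that every finite-lifetime policy is optimal for the agent AIXI under some universal prior. Their prior contains an environment that observes the whole history and punishes any deviation. A GP over one fixed function contains no such environment, and Theorem 5.5 shows that the analogous statement fails for GP-UCB on finite spaces. Abbe and Sandon (2020) emulate efficient learning algorithms by stochastic gradient descent on a specially built network. We borrow their idea of using a learner's own dynamics as a computer. Han and Scarlett (2022) steer GP-UCB towards a target region by corrupting its responses. Our constructions leave the responses untouched and prescribe the entire adaptive policy.

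A fixed kernel is known to be limited in passive learning (Kamath et al., 2020). Theorem 5.4 shows how adaptive evaluations can circumvent such limits. Our proofs adapt several classical devices: universal kernels (Micchelli et al., 2006), decision lists (Rivest, 1987), constraints encoded as symmetric penalties (Hopfield and Tank, 1985), pointer chasing (Nisan and Wigderson, 1993) and sign-pattern counting (Warren, 1968; Goldberg and Jerrum, 1995).

## 3 Compilation as policy representation

An optimiser selects $x_t\in\mathcal X$ and observes a response $y_t$, which is $f(x_t)$ plus possible noise. A *policy* is a sequence of Borel maps $x_t=\pi_t(y_{<t})$. Its definition may depend on any context. A randomised policy is treated by fixing its seed.

A *compilation* supplies a mean $m$, a kernel $k$ and finitely many pseudo-observations. As in Yu et al. (2026), each pseudo-observation has its own positive noise variance. The engine conditions on the pseudo-data and on all real responses, modelling the latter with noise variance $\sigma^2>0$. It then maximises

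$$U_t(x)=\mu_{t-1}(x)+\sqrt{\beta_t\,v_{t-1}(x)},$$

where $\mu_{t-1}$ and $v_{t-1}$ are the posterior mean and variance. The value $\sigma$ and the schedule $0\le\beta_1\le\beta_2\le\cdots$ are arbitrary and are given to the compiler. Hyperparameters are not refitted.

A *$\xi$-run* chooses any $x_t$ with $U_t(x_t)\ge\sup U_t-\xi$. Unless a tolerance is mentioned, maximisation is exact, with Borel tie-breaking on continuous spaces and a fixed order on finite ones. Bounds called polynomial may also depend polynomially on $\sigma$, $1/\sigma$ and the largest $\beta_t$ used.

We call a kernel *regular* if

$$k(x,x')=\int e^{i\omega\cdot(x-x')}\,\hat k(\omega)\,d\omega,\qquad \hat k\ge0 \text{ even},\qquad 0<\int(1+\|\omega\|^2)\,\hat k(\omega)\,d\omega<\infty .$$

This includes the squared-exponential and rational quadratic kernels and all Matérn kernels of smoothness greater than one, with arbitrary length-scales.

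## 4 Programming the engine

### 4.1 Memory from pseudo-data

A prior mean alone cannot make a standard kernel universal. For any mean, $U_2(x)=a(x)+c\,y_1k(x,x_1)$ with $c>0$ and $a$ independent of $y_1$. Hence $k(x_2,x_1)$ is non-decreasing in $y_1$. With a decreasing isotropic kernel and no pseudo-data, a better first response can never send the second design further away.

Pseudo-data remove this obstruction. If the GP is pinned at $z$, its value at $z+\delta e$ is approximately $\delta$ times a derivative. The offset $\delta$ barely changes the design, but it controls the sign and size of the design's covariances. We give each node of a policy's decision tree its own offset. The size of the latest posterior update then identifies the current node, and the latest response selects a child.

### 4.2 Memory from evaluations

A finite space has no small offsets, so we reserve a few designs as *scratch*. When the prior mean is high and the correlations are weak, GP-UCB maximises a sum of pairwise interactions with the designs already evaluated. Evaluating a scratch design then writes a symbol, and kernel entries enforce constraints between symbols. The kernel matrix acts as a lookup table with about $N^2$ entries. This is the source of the constant $2$ below.

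## 5 Theory

Our first result uses only the pseudo-data stage of the compiler. Appendix A.1 proves a stronger, deterministic version.

**Theorem 5.1 (Universality from pseudo-data).** *Let $\mathcal X=[0,1]^d$ with $d\ge1$, let the prior mean be zero, and let $k$ be regular. Suppose the noise is independent Gaussian with a fixed positive variance. For every policy $\pi$, horizon $T$, bound $R$ and $\varepsilon>0$, there is a finite pseudo-dataset with the following property. For every measurable objective with $|f|\le R$, with probability at least $1-\varepsilon$, GP-UCB satisfies*

$$\|x_t-\pi_t(y_{<t})\|\le\varepsilon\qquad\text{for all }t\le T.$$

Let $\mathrm{Reg}_T(\pi,P)$ be the expected cumulative regret of $\pi$ when $f\sim P$.

**Corollary 5.2 (Bayes optimality for arbitrary beliefs).** *In the same setting, let $P$ be any Borel probability measure on $C(\mathcal X)$ with $\mathbb E\|f\|_\infty<\infty$. Then*

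$$\inf_{\text{pseudo-data}}\mathrm{Reg}_T(\text{GP-UCB},P)=\inf_\pi\mathrm{Reg}_T(\pi,P).$$

*The same identity holds for the simple regret of the best evaluated design.*

Thus no lookahead scheme, non-Gaussian surrogate or in-loop LLM has a lower Bayesian regret than suitably warm-started GP-UCB can approach. We give no useful bound on the size or magnitude of these pseudo-data, and the required acquisition accuracy may be extreme. A different kernel avoids both problems.

**Theorem 5.3 (One kernel for all policies).** *Let $\mathcal X=[0,1]^d$, and let $T$, $R$ and $1/\varepsilon$ be positive integers. There are a kernel $k$ and a tolerance $\xi\ge1/\mathrm{poly}(T,R,1/\varepsilon)$ such that every policy $\pi$ has a mean $m_\pi$ with the following property. Every $\xi$-run with responses in $[-R,R]$ satisfies*

$$\|x_t-\pi_t(\tilde y_{<t})\|_\infty\le\varepsilon\qquad\text{for all }t\le T,$$

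*where $\tilde y_i\in\varepsilon\mathbb Z$ and $|\tilde y_i-y_i|\le\varepsilon$. The kernel and mean are polynomially bounded. They can be evaluated in polynomial time, using one call to $\pi$ for the mean.*

Both theorems store information in low-order digits of the designs. The next result shows that such digits are unnecessary if extra evaluations are allowed. From here on, responses are noiseless and lie in $\{0,\dots,q\}$, and the policy being imitated never repeats a design.

**Theorem 5.4 (Circuits compile once).** *Let $\mathcal X=\{0,1\}^d$. Suppose the $T$ designs of a policy are computed from the bits of earlier responses by a Boolean circuit with $\Gamma$ gates of fan-in two. A randomised polynomial-time compiler outputs one GP, with polynomially bounded mean and kernel, and an inverse-polynomial tolerance $\xi$. For every objective, with probability at least $1-\mathrm{poly}(\Gamma,T,d,q)\,2^{-d}$, every $\xi$-run evaluates the policy's designs, in order, within $\Gamma+T(d+3)$ rounds.*

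Neither construction relies on overconfidence. If $\beta_1>0$, the GPs in Theorems 5.3 and 5.4 can be chosen so that the confidence interval at every unevaluated design contains the whole response range. The polynomial bounds then also depend on $1/\beta_1$.

Finally, we allow the compiler to observe the history and replace the GP before any round. It may be randomised and computationally unbounded, and it knows the belief. We count its compilations, including the first.

**Theorem 5.5 (The number of compilations).** *Fix $q\ge2$ and $\varepsilon\in(0,1)$. Let $|\mathcal X|=N$ be sufficiently large, and let $T\le N^{\varepsilon/8}$.*

*(a) For every belief and every $T$-step policy, there is a compiler using at most*

$$\left\lceil\frac{T}{(2-\varepsilon)\log_qN}\right\rceil$$

*compilations such that, with probability at least $1-N^{-\varepsilon/8}$, GP-UCB finds within $20T/\varepsilon$ rounds a value at least as high as the policy's best.*

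*(b) Let*

$$r=\left\lfloor\frac{T-1}{\lceil(2+\varepsilon)\log_qN\rceil}\right\rfloor\ge1 .$$

*There is a belief under which some $T$-step policy always finds the value $q$, while every compiler using at most $r$ compilations finds it within $N^{\varepsilon/4}$ rounds with probability at most $N^{-\varepsilon/4}$. This holds even if each compilation also resets $\sigma$ and the exploration schedule.*

The bounds agree up to rounding and a factor $(2+\varepsilon)/(2-\varepsilon)$. In particular, one compilation can match every policy of length $(2-\varepsilon)\log_qN$ with constant overhead. For some belief, a policy of length $(2+\varepsilon)\log_qN+2$ beats every singly compiled GP exponentially. Part (b) places no restriction on the precision of the artefacts.

## 6 Conclusion

We studied which policies can be reached by compiling context into GP-UCB. On a continuous cube, every finite-horizon policy can be approximated, and the pseudo-data stage suffices. On finite spaces, efficient computation still compiles once, while arbitrary policies require a new compilation roughly every $2\log_qN$ decisions. It follows that restricting a compiler to a standard kernel does not, by itself, restrict the resulting behaviour on a continuous space.

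Our results concern finite horizons and fixed hyperparameters. The finite-space constructions spend evaluations on scratch designs, so they control the best value found rather than cumulative regret. It remains open how much can be compiled with a standard kernel and pseudo-data of polynomial size and precision.

## A Theory: proofs and technical qualifications

Appendix A.1 treats standard kernels. Appendices A.2–A.4 develop the purpose-built kernels, and Appendices A.5–A.6 count compilations.

### A.1 Universality from pseudo-data

**Theorem A.1 (Universality from pseudo-data: rigorous version).** *Let $\mathcal X=[0,1]^d$, let the mean be zero, and let $k$ be regular. For every $\pi$, $T$, $R\ge1$ and $\varepsilon>0$, there are a finite pseudo-dataset, a tolerance $\xi>0$ and a set $E\subset[-R,R]^{T-1}$ of Lebesgue measure at most $\varepsilon$ such that every $\xi$-run with $y_{<T}\in[-R,R]^{T-1}\setminus E$ satisfies $\|x_t-\pi_t(y_{<t})\|\le\varepsilon$ for all $t\le T$.*

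Let $F$ be the centred GP with kernel $k$, and let $e$ be the first unit vector. Regularity gives a mean-square derivative $\partial_eF$. It also gives two further facts.

First, values and derivatives at distinct points are linearly independent. Indeed,

$$\operatorname{Var}\sum_j\big(a_jF(x_j)+b_j\partial_eF(x_j)\big)=\int\Big|\sum_j(a_j+ib_j\omega_1)e^{i\omega\cdot x_j}\Big|^2\hat k(\omega)\,d\omega ,$$

and a non-zero exponential polynomial vanishes only on a null set.

Second, the functions $k(\cdot,x)$ span a dense subspace of $C(\mathcal X)$. A signed measure that annihilates them has a Fourier transform vanishing almost everywhere on $\{\hat k>0\}$. This transform is analytic, so the measure is zero.

**Lemma A.2 (Correlated derivatives).** *Let $Z=\{z_1,\dots,z_n\}$ consist of distinct interior points. After conditioning $F$ on its exact values on $Z$ and on finitely many suitable noisy values, its covariance $k_0$ satisfies*

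$$k_0(z_i+\delta e,\,z_j+\delta'e)=\delta\delta'\big(\rho_{ij}+o(1)\big)\qquad(\delta,\delta'\to0),$$

*where $\rho_{ij}\ne0$ for all $i,j$.*

*Proof.* Condition on $F(Z)=0$, write $C$ for the resulting covariance, and put $D_j=\partial_eF(z_j)$. Then $F(z_j+\delta e)/\delta\to D_j$ in mean square. The variables $D_j$ and $F(x)$ for $x\notin Z$ have positive variance. Further conditioning preserves the convergence, so the expansion holds with $\rho_{ij}$ equal to the final covariance of $D_i$ and $D_j$. It remains to make these covariances non-zero.

Join two of these variables by an edge when their $C$-covariance is non-zero. Each $x\notin Z$ is adjacent to all nearby points, by continuity. For small $\delta>0$, the points $z_j+\delta e$ and $z_j-\delta e$ are adjacent to each other and to $D_j$. Hence the subgraph on $\mathcal X\setminus Z$ is connected, including when $d=1$. Choose a finite set $P\subset\mathcal X\setminus Z$ that induces a connected subgraph and contains a neighbour of every $D_j$.

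Observe each $a\in P$ with noise variance $1/\lambda_a$. The covariance $\rho_{ij}(\lambda)$ is a rational function of $\lambda$. Near zero it equals

$$C(D_i,D_j)+\sum_{l\ge1}(-1)^l\sum_{a_1,\dots,a_l\in P}C(D_i,a_1)\lambda_{a_1}C(a_1,a_2)\cdots\lambda_{a_l}C(a_l,D_j).$$

Suppose the constant term vanishes. Take a shortest path $D_i,a_1,\dots,a_l,D_j$ with interior in $P$. No other ordering of its interior vertices forms a path. The coefficient of $\lambda_{a_1}\cdots\lambda_{a_l}$ is therefore a single non-zero product. Thus no $\rho_{ij}$ is identically zero, and almost every positive $\lambda$ works. ∎

**Lemma A.3 (Shaping the mean).** *For every $h\in C(\mathcal X)$, finite pseudo-data with positive noise variances can produce a posterior whose mean and covariance are arbitrarily close to $h$ and $k_0$ in the uniform norm.*

*Proof.* Replace the exact observations in Lemma A.2 by observations with a small positive noise variance. Give all observations on $S=Z\cup P$ the label zero. The posterior mean is zero, and its covariance $k_1$ is uniformly close to $k_0$.

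If $V$ is the noise matrix, then $k_1(\cdot,S)=k(\cdot,S)(K_{SS}+V)^{-1}V$. So the span of the functions $k_1(\cdot,x)$ contains each $k(\cdot,s)$ with $s\in S$, and hence every $k(\cdot,x)$. By density, $h$ is uniformly close to $k_1(\cdot,S')\alpha$ for some finite $S'$ and vector $\alpha$.

Add pseudo-observations on $S'$ with noise variance $\nu$ and labels $(k_1(S',S')+\nu I)\alpha$. The posterior mean becomes exactly $k_1(\cdot,S')\alpha$. The covariance changes by $O(1/\nu)$, and $\nu$ can be taken arbitrarily large. ∎

We next construct the decision tree. Let $I_1,\dots,I_J\subset[-R,R]$ be disjoint compact intervals, listed from right to left. The *nodes* are the words over $\{1,\dots,J\}$ of length less than $T$. Number them $1,\dots,n$ by length and then lexicographically.

Node $j$ belongs to round $t(j)$, which is its length plus one. For $j\ge2$, let $p(j)$ be its parent. The map $p$ is non-decreasing. Assign a distinct interior point $z_j$ to each node, and take $k_0$ from Lemma A.2.

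**Lemma A.4 (Executing the tree).** *There are distinct points $\bar x_j$, arbitrarily close to $z_j$, and numbers $m_j$ with the following property. Use covariance $k_0$ and any mean with $\bar m(\bar x_j)=m_j$. Suppose the points of the proper ancestors of node $i$ have been evaluated, with responses in the intervals spelled by $i$. Then $\bar x_i$ is the unique maximiser of $U_{t(i)}$ among $\bar x_1,\dots,\bar x_n$.*

*Proof.* Set $\delta_j=\eta^{\,n+1-j}$. All estimates below are as $\eta\to0$, uniformly over the responses. Choose signs $s_j\in\{\pm1\}$ recursively so that $s_js_{p(j)}\rho_{j,p(j)}<0$. Put

$$\bar x_j=z_j+s_j\delta_je,\qquad \varsigma_j=\sqrt{k_0(\bar x_j,\bar x_j)}\asymp\delta_j .$$

Let $M=R+1$ and $w(y)=(M-y)/\sigma^2>0$. If node $j\ge2$ ends in the letter $l$, choose $\theta_j>0$ strictly below $w$ on $I_l$ and strictly above $w$ on $I_1,\dots,I_{l-1}$. Let $g(t)$ be the least $j$ with $\beta_{t(j)}=\beta_t$, and put $c_t=\sqrt\eta\,\delta_{g(t)}$. Define

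$$m_j=M-\sqrt{\beta_{t(j)}}\,\varsigma_j+c_{t(j)}-\theta_j|\rho_{j,p(j)}|\,\delta_j\delta_{p(j)},$$

omitting the last term for the root.

Fix $i\ge2$. Write $t=t(i)$, $a=p(i)$ and $w=w(y_{t-1})$. The Gram matrix of the evaluated points is $o(1)$, and their means are $M+o(1)$. The regression coefficients $(K+\sigma^2I)^{-1}(y-m)$ are therefore $-w(y_l)+o(1)$. Every ancestor before $a$ has offset at most $\eta\delta_a$. Hence

$$\mu_{t-1}(\bar x_j)=m_j+\delta_j\delta_a\big(-s_js_a\rho_{ja}w+o(1)\big),\qquad \sqrt{v_{t-1}(\bar x_j)}=\varsigma_j+O(\delta_j\delta_a^2).$$

It follows that

$$U_t(\bar x_j)-M=\big(\sqrt{\beta_t}-\sqrt{\beta_{t(j)}}\big)\varsigma_j+c_{t(j)}+e_j,$$

where

$$e_j=\delta_j\Big[\delta_a\big(-s_js_a\rho_{ja}w+o(1)\big)-\theta_j|\rho_{j,p(j)}|\,\delta_{p(j)}\Big]=o(\delta_j).$$

We compare the terms $e_j$.

- For $j=i$, we have $e_i=\delta_i\delta_a|\rho_{ia}|(w-\theta_i+o(1))$. This is at least a positive constant times $\delta_i\delta_a$.
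- If $j>i$ is a sibling of $i$, then $w<\theta_j$, so $e_j<0$.
- If $j>i$ is not a sibling, then $p(j)>a$. The threshold term dominates, so $e_j<0$.
- If $j<i$, then $j$ is the root or $p(j)\le a$. Thus $e_j=O(\delta_j\delta_a)=o(\delta_i\delta_a)$.

So $e_i\ge0$ and $e_i>e_j$ for all $j\ne i$. This also holds for $i=1$, where there are no data, $e_1=0$ and all other $e_j$ are negative.

Node $i$ has $U_t-M=c_t+e_i\ge c_t$, and it beats every other node with $\beta_{t(j)}=\beta_t$. If $\beta_{t(j)}<\beta_t$, then $j<g(t)$, so $U_t(\bar x_j)-M=O(\eta\delta_{g(t)})<c_t$. If $\beta_{t(j)}>\beta_t$, the first term is negative and of order $\delta_j$, while $c_{t(j)}+e_j=o(\delta_j)$. The total is then negative. Taking $\eta$ small completes the proof. ∎

*Proof of Theorem A.1.* Split $[-R,R]$ into $J$ equal intervals, and replace each $\pi_t$ by its averages over the resulting boxes. These step functions converge to $\pi_t$ in $L^1$ as $J\to\infty$. Take $J$ large, move the averages slightly to distinct interior points $z_j$, and shrink the intervals slightly to disjoint compact ones.

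Outside a set $E$ of measure at most $\varepsilon$, every response then lies in some $I_l$, and $\pi_t(y_{<t})$ is within $\varepsilon/2$ of the point $z_j$ of the corresponding node.

Apply Lemma A.4 with $\|\bar x_j-z_j\|\le\varepsilon/4$, and extend the values $m_j$ to a continuous function $\bar m$. Let $\Delta(x)=\min_j\|x-\bar x_j\|$. For each integer $A$, Lemma A.3 gives pseudo-data whose posterior mean and covariance are uniformly within $1/A$ of $\bar m-A\Delta$ and $k_0$. We claim that, for large $A$, every $(1/A)$-run with responses in $\bigcup_lI_l$ stays within $\varepsilon/4$ of the correct points $\bar x_j$.

Otherwise, take a sequence of violating runs with $A\to\infty$. By compactness, assume their responses lie in one product of intervals and converge. We show by induction on $t$ that $x_t$ converges to the correct point $\bar x_i$ and that $A\Delta(x_t)\to0$.

The induction hypothesis makes the earlier designs converge, together with their initial means. Hence $U_t+A\Delta$ converges uniformly to the continuous acquisition function $\bar U_t$ of Lemma A.4 for the limiting responses. Comparing $x_t$ with $\bar x_i$ gives

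$$0\le A\Delta(x_t)\le\bar U_t(x_t)-\bar U_t(\bar x_i)+o(1).$$

The right side is bounded, so every limit point of $x_t$ is some $\bar x_j$ with $\bar U_t(\bar x_j)\ge\bar U_t(\bar x_i)$. Lemma A.4 forces $j=i$. The displayed inequality then gives $A\Delta(x_t)\to0$. This completes the induction and contradicts the choice of the runs. ∎

*Proof of Theorem 5.1.* Let $\sigma_*^2$ be the true noise variance. For large $R'$, all responses lie in $[-R',R']$ with probability at least $1-\varepsilon/2$, for every policy and every $|f|\le R$. The joint density of $y_{<T}$ is at most $(2\pi\sigma_*^2)^{-(T-1)/2}$. Apply Theorem A.1 with $R'$ and a sufficiently small error. ∎

*Proof of Corollary 5.2.* Randomisation cannot lower the infimum of the Bayesian regret, so fix a deterministic policy $\pi$. Let $\pi^n$ be GP-UCB with the pseudo-data of Theorem A.1 for $R=n$ and $\varepsilon=2^{-n}$. By the Borel–Cantelli lemma, $\pi^n_t(y_{<t})\to\pi_t(y_{<t})$ for Lebesgue-almost every $y$.

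Fix a continuous $f$, and let $\varphi$ be the noise density. The response densities $\prod_{t<T}\varphi\big(y_t-f(\pi^n_t(y_{<t}))\big)$ converge almost everywhere to the density under $\pi$. By Scheffé's lemma they converge in $L^1$. Both regrets are continuous in the designs and bounded by $2T\|f\|_\infty$, so their expectations given $f$ converge. Dominated convergence over $P$ proves one inequality. The other holds because GP-UCB is a policy. ∎

### A.2 A linearised engine

**Lemma A.5 (Additive scores).** *Let $G$ be a positive semidefinite kernel with constant diagonal $\Lambda$, and let $b$ be bounded. Fix $M\ge1$, $\nu\ge\sigma^2$, a horizon $L$ and a gap $g\in(0,1]$. There are $\tau,\xi\in(0,1]$, inverse-polynomial in $L,\Lambda,\|b\|_\infty,M,\nu$ and $1/g$, for which the GP*

$$m=M+\tau Mb,\qquad k(x,x')=\tau(\nu+\sigma^2)G(x,x')+\nu\,\mathbf 1[x=x']$$

*has the following property. Suppose fewer than $L$ distinct designs $x_i$ have been evaluated, with $|y_i|\le M/2$, and some design remains unevaluated. Define*

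$$s(x)=b(x)-\sum_iG(x,x_i)\,w_i,\qquad w_i=1-y_i/M .$$

*Then every $\xi$-maximiser of the acquisition function is unevaluated. Its score $s$ is less than $g$ below the supremum over unevaluated designs.*

*Proof.* All implicit constants are polynomial in the stated parameters. Let $S$ be the evaluated set and $\lambda=\nu+\sigma^2$. Then $K_{SS}+\sigma^2I=\lambda(I+\tau G_{SS})$, so

$$(K_{SS}+\sigma^2I)^{-1}(y-m_S)=-\frac M\lambda\,\tilde w,\qquad \tilde w=(I+\tau G_{SS})^{-1}(w+\tau b_S)=w+O(\tau).$$

For $x\notin S$, this gives

$$\mu(x)=M+\tau Ms(x)+O(\tau^2),\qquad \nu\le v(x)=\nu+\tau\lambda\Lambda+O(\tau^2).$$

On unevaluated designs, the acquisition function is therefore a constant plus $\tau M\big(s(x)+O(\tau)\big)$.

At an evaluated design, $v(x_i)\le\sigma^2\le\nu$ and

$$\mu(x_i)=y_i+\frac{\sigma^2}{\lambda}M\tilde w_i=M-\frac\nu\lambda Mw_i+O(\tau)\le\frac{3M}4+O(\tau).$$

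Choose $\tau$ so that the score error is at most $g/4$, the unevaluated means are within $M/16$ of $M$, and the evaluated means are at most $13M/16$. Then $\xi=\tau Mg/16$ has the required property. ∎

We take $\nu=\sigma^2$ by default. If also $\beta_1>0$ and we increase $\nu$ until $\beta_1\nu\ge4M^2$, the confidence interval at every unevaluated design contains $[-M/2,M/2]$. This proves the coverage claim after Theorem 5.4.

### A.3 One kernel for all policies

*Proof of Theorem 5.3.* Let $\mathcal C=\varepsilon\mathbb Z\cap[-R,R]$, and consider words over $\mathcal C$ of length less than $T$. Partition $\mathcal X$ into cubes of side $\varepsilon$. Cut every cube into equal slabs, one for each word, and let $u(x)$ be the word of the slab containing $x$. Call $x$ *valid* if its cube contains $\pi_{|u|+1}(u)$, where $u=u(x)$.

Put $M=2R$, $A=16R^2$ and $H=144R^2$. Define a symmetric matrix on words by

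$$G(u,u)=H+20R^2(|\mathcal C|+1),\qquad G(uc,u)=2Mc-A,$$

with $G(u,u')=H$ for distinct words of equal length, and zero otherwise. Subtracting the positive semidefinite matrix $H\,\mathbf 1[|u|=|u'|]$ leaves a diagonally dominant matrix. So $G$ is positive semidefinite.

Let $b(\varnothing)=0$ and $b(uc)=2Mc-A-c^2\le-12R^2$. Extend $G$ and $b$ to $\mathcal X$ through $u(x)$, and lower $b$ by $1$ at invalid points. Apply Lemma A.5 with $g=\varepsilon^2/2$. Only $b$ depends on $\pi$, and its bound does not, so the kernel is independent of $\pi$.

The first round selects a valid point with the empty word. Suppose the evaluated words so far form a chain from the root to $u$, and the latest response is $y$. All weights lie in $[1/2,3/2]$. The scores of valid points are as follows.

- A child $uc$ has score $y^2-(c-y)^2-Ay/M$. The best child has $|c-y|\le\varepsilon/2$ and score at least $-9R^2$.
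- Any other word longer than $u$ interacts with no evaluated word. Its score is at most $-12R^2$.
- A word no longer than $u$ loses at least $H/2$ from the evaluated word of its length. It gains at most $60R^2$ from an evaluated parent and child. Its score is at most $-12R^2$.

Every slab contains unevaluated points. The engine therefore selects a valid point in a child $uc$ with $|c-y|\le\varepsilon$. Induction proves the approximation claim.

The word $u(x)$ can be computed in polynomial time, and validity requires one call to $\pi$. ∎

### A.4 Register programs and circuits

Identify a finite design space with a subset of $\{1,\dots,Q\}^\ell$, and write $x^a$ for the $a$-th digit of $x$. A *register program* is a fixed sequence of $L$ steps of three kinds.

- A **lookup** step $j$ has a finite alphabet $A_j$ and a relation $\mathcal R_{ji}$ for each earlier register step $i$. Its value $r_j$ is the unique $c\in A_j$ with $(c,r_i)\in\mathcal R_{ji}$ for all such $i$.
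- An **evaluation** step immediately follows $\ell$ lookups, called its *address steps*. Each address step $j$ supplies a digit $\mathrm{dig}_j(r_j)$. The design with these digits is evaluated.
- A **read** step has alphabet $A_j=\{0,\dots,qL\}$. Its value is the sum of the responses at all earlier evaluation steps.

Lookups and reads are *register steps*. The *width* of the program is $\sum_j|A_j|$. Assign a distinct *scratch* design to every pair $(j,c)$ with $c\in A_j$, and call the other designs *ordinary*. An execution is *proper* for as long as every lookup has a unique solution and the evaluation steps select distinct ordinary designs.

**Lemma A.6 (Executing a register program).** *For every program and scratch assignment, there are a GP and a tolerance $\xi$ with the following property. While the execution on $f$ is proper, every $\xi$-run selects $(j,r_j)$ in round $j$ if $j$ is a register step, and selects the program's design otherwise. The mean, the kernel and $1/\xi$ are bounded by a polynomial in $q$, $L$ and the width.*

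*Proof.* Put $M=64qL^2$ and $\eta=1/(64L^2)$. Every weight in Lemma A.5 then lies in $[1-\eta,1]$, whatever the values of $f$ on scratch designs. Let $n_j$ be the number of evaluation steps before step $j$.

Off the diagonal, define a symmetric matrix $G=HG^1+G^0$ by the following table. Unlisted entries are zero, and $H$ is chosen below.

| Pair of designs | $G^1$ | $G^0$ |
|---|---|---|
| Two ordinary designs | $2$ | Number of agreeing digits |
| Ordinary $x$ and $(j,c)$, where $j$ is an $a$-th address step | $-2\cdot\mathbf 1[a=\ell]$ | $-\mathbf 1[x^a=\mathrm{dig}_j(c)]$ |
| Ordinary $x$ and $(j,c)$, where $j$ is a read | $0$ | $2Mc$ |
| $(j,c)$ and $(j,c')$ | $4L$ | $0$ |
| $(j,c)$ and $(i,c')$, where $i<j$ and $j$ is a lookup | $0$ | $4L\cdot\mathbf 1[(c,c')\notin\mathcal R_{ji}]$ |

Let $b^0(j,c)=2Mcn_j-c^2$ at read steps, and $b^0=0$ elsewhere. The *fine score* is $s^0(x)=b^0(x)-\sum_iG^0(x,x_i)w_i$. Choose $B\ge4$, polynomial in $q$ and $L$, so that always $|s^0|\le B/4$. Set $H=4LB$.

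Define $b^1=-H$ on ordinary designs, and

$$b^1(j,c)=-jB-2Hn_j\,\mathbf 1[j\text{ is an }\ell\text{-th address step}].$$

The *coarse score* is $s^1(x)=b^1(x)-H\sum_iG^1(x,x_i)w_i$. With $b=b^0+b^1$, the score of Lemma A.5 is $s^0+s^1$.

*Positive semidefiniteness.* For ordinary $x$, let $\psi(x)$ consist of the coordinate $\sqrt{2H}$ followed by the one-hot encodings of its digits. For distinct ordinary designs, $G(x,x')=\langle\psi(x),\psi(x')\rangle$. For each scratch design $u$, the table gives a vector $\psi(u)$ of polynomial norm with $G(x,u)=\langle\psi(x),\psi(u)\rangle$ for all ordinary $x$.

Subtracting the Gram matrix of $\psi$ from $G$ leaves off-diagonal entries only between scratch designs. A constant diagonal $\Lambda$, polynomial in $q$, $L$ and the width, makes this remainder diagonally dominant. Then $G$ is positive semidefinite.

*The coarse score selects the step.* Suppose the rounds before $j$ were correct, and consider unevaluated designs. Note that $2H\eta L=B/8$.

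- Ordinary designs gain $2Hw$ at each $\ell$-th address step and lose $2Hw$ at each evaluation step, where $w$ is that step's weight. Their coarse score is within $B/8$ of $H$ if $j$ is an evaluation step, and within $B/8$ of $-H$ otherwise.
- Scratch designs of a step $i>j$ have coarse score at most $-iB$.
- Scratch designs of step $j$ have coarse score at least $-jB-B/8$.
- Scratch designs of a step $i<j$ have coarse score at most $-4LH(1-\eta)+2LH\le-H$.

Thus the designs of the required class lead all others by at least $7B/8$. Fine scores differ by at most $B/2$, so the lead remains at least $1$. The coarse score is constant within the required class.

*The fine score selects the value.* At a lookup, the correct value has fine score at least $0$. Any other value violates a relation, so its score is at most $-4L(1-\eta)+L\le-1$.

At a read, let $\Sigma$ be the sum of the responses at earlier evaluation steps. Then

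$$s^0(j,c)=2Mcn_j-c^2-2Mc\,(n_j-\Sigma/M)=\Sigma^2-(c-\Sigma)^2 .$$

So $c=\Sigma$ wins by at least $1$.

At an evaluation step, earlier reads affect all ordinary designs equally. Each completed evaluation cancels the effect of its own address steps, up to $\eta$ per digit. The total remainder is at most $\eta L$ in absolute value. The current address steps favour the addressed design by at least $1-\eta$. It therefore wins by at least $1-\eta-2\eta L>1/2$.

The winner is unevaluated because the execution is proper. Lemma A.5 with $g=1/2$ completes the induction. ∎

*Proof of Theorem 5.4.* Take $Q=2$ and $\ell=d$. After evaluation $t$, add a read with value $\Sigma_t$. Then add a lookup with value $(\Sigma_{t-1},\Sigma_t)$, constrained by the last two reads, where $\Sigma_0=0$. The bits of the response $\Sigma_t-\Sigma_{t-1}$ are functions of this register.

Represent each gate by a lookup whose value is its pair of input bits. Each input is a function of one earlier register, so it can be enforced by one relation. Constant inputs are enforced by restricting the alphabet. The gate's output is a function of its register. Finally, let each address step copy one output bit.

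This program has at most $\Gamma+T(d+3)$ steps and polynomial width $W$. If $W>2^d$, the claimed probability bound is vacuous. Otherwise, choose the scratch assignment uniformly at random. For fixed $f$, the policy evaluates $T$ fixed designs, and they avoid the scratch set with probability at least $1-TW2^{-d}$. The execution is then proper, and Lemma A.6 applies. Its formulas describe the GP in polynomial time. ∎

### A.5 An upper bound on the number of compilations

*Proof of Theorem 5.5(a).* Constants in this proof depend only on $q$ and $\varepsilon$. Put

$$h=\lceil(1-\varepsilon/2)\log_qN\rceil,\qquad Q=\lceil N^{\varepsilon/16}\rceil,\qquad \ell=\lceil16/\varepsilon\rceil ,$$

so that $Q^\ell\ge N$. Divide the policy into blocks of $2h$ evaluations, and compile once per block. The compiler knows the responses from earlier blocks. Once the value $q$ has been observed, the required conclusion holds, so we need only handle responses in $\{0,\dots,q-1\}$.

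Within a block, use *state* lookups numbered $j=0,1,\dots$. State $j$ holds a pair $(u,\Sigma)$. Here $\Sigma$ is the sum of the block's first $j$ responses. The string $u$ lists responses $1,\dots,j$ if $j\le h$, and responses $h+1,\dots,j$ otherwise.

State $0$ has a singleton alphabet. For $j\ge1$, a relation with the preceding read fixes $\Sigma$. A relation with state $j-1$ fixes $u$, because the new response is the difference of the two sums.

Each address step for evaluation $j+1$ has a value $(u,c)$, where $c$ is the required digit. A relation with state $j$ copies $u$. A relation with state $\min(j,h)$ fixes $c$, because that state and $u$ together contain all responses in the block. This last relation stores the policy's decision table.

The block's last evaluation needs no subsequent read or state. The program therefore uses at most $\ell+3\le20/\varepsilon$ steps per evaluation, and it has $L=O(\log N)$ steps. Every alphabet has size

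$$O\big(q^h(Q+qL)\big)=O\big(N^{1-7\varepsilon/16}\big).$$

Assign disjoint scratch designs to all blocks uniformly at random, in advance. There are $O(TN^{1-7\varepsilon/16})$ of them. For any fixed $f$, they meet the policy's $T$ designs with probability

$$O\big(T^2N^{-7\varepsilon/16}\big)\le N^{-\varepsilon/8}$$

for large $N$.

At each compilation, apply Lemma A.6 to the designs not yet evaluated, using the remaining exploration schedule. Give previously evaluated designs variance zero and mean $-1$. They are then never selected, and their data do not affect the other designs.

If the scratch set avoids the policy's designs, every block executes properly until the policy ends or finds the value $q$. Since $2h\ge(2-\varepsilon)\log_qN$, the number of compilations is as claimed. ∎

### A.6 A matching lower bound

Put $T'=\lfloor N^{\varepsilon/4}\rfloor$. A *strategy* maps each history of length less than $T'$, with responses in $\{0,\dots,q\}$, to a design.

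**Lemma A.7 (Counting GP-UCB strategies).** *As the mean, kernel, pseudo-data, noise variance and exploration schedule vary, GP-UCB realises at most $\exp(O(N^2T'\log N))$ strategies.*

*Proof.* Pseudo-data can be absorbed into the mean and kernel. This leaves $p=N+N(N+1)/2+1+T'\le N^2$ real parameters.

For a given history, comparing two designs requires the sign of $A+\sqrt U-\sqrt V$. Here $A$ is a difference of posterior means, and $U,V$ are posterior variances multiplied by $\beta_t$. This sign is determined by the signs of

$$A,\qquad U-V,\qquad U+V-A^2,\qquad (U+V-A^2)^2-4UV .$$

Multiplying by powers of the positive determinant $\det(K_{SS}+\sigma^2I)$ turns these into polynomials of degree $O(T')$ in the parameters. Over all histories and pairs, at most $s=4N^2(N(q+1))^{T'}$ polynomials arise.

We use Warren's bound in the form given by Goldberg and Jerrum (1995): if $s\ge p$, then $s$ polynomials of degree at most $\Delta$ in $p$ real variables realise at most $(8e\Delta s/p)^p$ sign vectors in $\{-,0,+\}^s$. Each sign vector determines a strategy, which proves the claim. ∎

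*Proof of Theorem 5.5(b).* Put

$$D=\lceil(2+\varepsilon)\log_qN\rceil,\qquad n=\lfloor N/(2T)\rfloor,\qquad \delta=N^{-\varepsilon/2}.$$

Choose $r+1$ disjoint *zones*, each consisting of $n$ blocks of $D$ designs. They fit because $(r+1)D\le2T$.

*The belief.* Fix a table $\Phi:\{0,\dots,q-1\}^D\to\{1,\dots,n\}$, to be chosen below. Draw independent uniform strings $s_1,\dots,s_r$ from its domain. Let $B_1$ be the first block of zone $1$, and let $B_{i+1}$ be block $\Phi(s_i)$ of zone $i+1$.

The objective spells $s_i$ on $B_i$ for $i\le r$. It equals $q$ on $B_{r+1}$ and zero elsewhere. A policy that knows $\Phi$ reads these blocks in turn and finds $q$ in $rD+1\le T$ evaluations.

*The table.* Consider any choice of an index $i\le r$, a block $B$ of zone $i$, a function $f_0:\mathcal X\to\{0,\dots,q\}$, a set $P$ of at most $T'$ designs, and a GP-UCB strategy. For a string $s$, run the strategy for $T'$ rounds on $f_0$ overwritten by $s$ on $B$. Let $\mathcal L(s)$ be the set of indices of blocks in zone $i+1$ that meet $P$ or this run. Then $|\mathcal L(s)|\le2T'$.

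By Lemma A.7, there are at most $\exp(O(N^2T'\log N))$ such *list functions* $\mathcal L$. Their definition does not involve $\Phi$.

Choose the entries of $\Phi$ independently and uniformly. For fixed $\mathcal L$, the number of strings with $\Phi(s)\in\mathcal L(s)$ is a sum of independent indicators. Its mean is at most $2T'q^D/n\le\delta q^D/6$ for large $N$. By Chernoff's bound, it reaches $\delta q^D$ with probability at most

$$2^{-\delta q^D}\le2^{-N^{2+\varepsilon/2}} .$$

Since $N^2T'\log N=o(N^{2+\varepsilon/2})$, a union bound gives a table such that

$$\Pr_s\big[\Phi(s)\in\mathcal L(s)\big]\le\delta\qquad\text{for every list function }\mathcal L. \tag{A1}$$

Fix this table.

*Every stage needs a compilation.* Consider any compiler. Let $t_i$ be the first round in which $B_i$ is evaluated, with $t_i=\infty$ if there is none. Let $E_i$ be the event that $t_{i+1}\le T'$ and that one of the following holds:

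- $t_{i+1}<t_i$;
- $t_i<t_{i+1}$, and the GP is not replaced between the choices in rounds $t_i$ and $t_{i+1}$.

Condition on the compiler's random seed and on all $s_j$ with $j\ne i$. This fixes $B_i$. It also fixes the function $f_0$ obtained from $f$ by setting zones $i$ and $i+1$ to zero.

Run the compiler and engine on $f_0$ until they first select a design in $B_i$, or until $T'$ rounds have passed. Let $P$ be the set of designs evaluated before this stop. Take the strategy that continues GP-UCB from the posterior at the stop, with no further compilation. These choices define a list function $\mathcal L$ that does not depend on $s_i$.

The true objective differs from $f_0$ only on $B_i$ and $B_{i+1}$. If $t_{i+1}<t_i$ and $t_{i+1}\le T'$, the first design evaluated in $B_{i+1}$ therefore belongs to $P$. In the other case of $E_i$, the true run from round $t_i$ agrees with the strategy's run through the choice in round $t_{i+1}$. Either way, $\Phi(s_i)\in\mathcal L(s_i)$. By (A1), $\Pr(E_i)\le\delta$.

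Suppose the value $q$ is found within $T'$ rounds and no $E_i$ occurs. Working backwards from $t_{r+1}\le T'$ gives $t_1<\dots<t_{r+1}$, with a compilation in each of the $r$ intervals. Including the initial one, at least $r+1$ compilations were used. A compiler with at most $r$ compilations therefore succeeds with probability at most $r\delta\le N^{-\varepsilon/4}$. ∎

The properties of GP-UCB enter this proof only through the number of list functions. The same lower bound therefore holds for any fixed deterministic engine whose artefacts have at most $N^{2+\varepsilon/4}$ bits, including engines that refit hyperparameters or use another acquisition function.
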